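\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fol}{\mathsf{follow}}
\newcommand{\scr}{\mathsf{scramble}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{No Validation Loss Breaks the Curse of Horizon\\ in Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation relies on fitted occupancy ratios and $Q$-functions, but no general held-out loss is known for choosing among them. We prove that every such loss is either inconsistent or exponentially expensive in the horizon. The result covers any score computed from one candidate and the entire validation sample. It holds under bounded coverage, with two candidates of which one is exactly correct. Given any number of one-step transitions, every score can be made to prefer, with probability approaching one half at long horizons, a perfectly Bellman-calibrated candidate that reverses the sign of the policy's advantage. With trajectories, the same holds until the sample is exponential in the horizon. We also determine the best attainable rate to within one power of the accuracy. With discount factor $\gamma$ and action overlap $p\le\min\{\gamma,1/2\}$, error and failure probability $\varepsilon$ require between $\varepsilon^{-h}$ and $\varepsilon^{-h-1}$ transitions up to logarithms, where $h=\log p/\log\gamma$. The upper bound is attained by trajectory importance sampling, which ignores the Bellman equation. Comparing candidates in pairs solves the same instances at the parametric rate.
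\end{abstract}

\section{Introduction}

Marginalized importance weighting replaces a product of per-step importance ratios by a single occupancy ratio. It thereby avoids a variance that grows exponentially with the horizon, known as the curse of horizon \cite{liu18}. The ratio must be learned, usually together with a $Q$-function. Different architectures, penalties and stopping times give different answers, and the analyst has to choose one from logged data.

In supervised learning this choice is routine: each candidate receives a held-out loss, and the smallest loss wins. Offline reinforcement learning has long sought a counterpart \cite{farahmand,paine,zhang,zitovsky}. Van der Laan and Kallus \cite{cal} identify its absence as the reason that errors in fitted ratios are hard to diagnose, and propose Bellman calibration as a remedy. Other work avoids a loss by holding a tournament among the candidates \cite{bvft,lstd,pbv}.

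The known obstructions concern particular losses, such as the squared temporal-difference error, and leave room for a better one. Calibration itself suggests a construction. In forecasting, the truth is the sharpest calibrated predictor \cite{gneiting}, so one might rank ratios by some measure of sharpness subject to Bellman calibration. One might also score a ratio and a $Q$-function together, letting each test the other.

We show that all such attempts fail. Valid comparisons between solutions of Bellman equations can form a cycle, in which each candidate must be preferred to the next. No score can reproduce a cycle.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=0.2em]
\item We prove an \textbf{impossibility theorem for all validation scores}. It applies to occupancy ratios, $Q$-functions and pairs of both, and extends to policy selection by optimal $Q$-functions. At long horizons, no score improves appreciably on a coin toss in the worst case.

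\item We identify a \textbf{nearly optimal validation loss}. For every $\gamma>0$, no score is uniformly consistent on segments of bounded length. On long trajectories, an importance-sampled Monte Carlo loss is optimal up to one power of the accuracy and logarithmic factors.

\item We obtain a \textbf{separation between scoring and comparing}. Our instances are solved by a pairwise rule with polynomially many one-step transitions. The dependence of tournament criteria on rival candidates therefore cannot be removed.
\end{enumerate}

\subsection{Related work}

\paragraph{Calibration and model selection.}
Fitted occupancy-ratio evaluation learns a realizable ratio over a convex log-ratio class \cite{fore}, and isotonic Bellman calibration applies it to monotone transformations of one estimate \cite{cal}. Regression-based selectors need an auxiliary class that approximates the Bellman images of the candidates \cite{farahmand,zitovsky}. Tournaments build their tests from the other candidates \cite{bvft,zhang,lstd}. The closest positive result is that of van der Laan, Syrgkanis and Kallus \cite{pbv}, who prove oracle inequalities for tournaments among ratios and among $Q$-functions. We show that some input beyond the candidate and the data, such as a rival or a correctly specified auxiliary class, is necessary.

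\paragraph{Obstructions to particular losses.}
The squared temporal-difference error is biased \cite{baird}, and the temporal-difference update is generally not a gradient \cite{barnard}. The Bellman error cannot be identified from feature sequences \cite[Section~11.6]{sb}, and it can be a poor proxy for value error \cite{fujimoto}. For reversible on-policy chains, a valid loss does exist \cite{ollivier}. These results suggest that irreversibility is the difficulty, but they do not constrain an arbitrary score. We are not aware of an earlier result that does.

\paragraph{Lower bounds.}
Existing information-theoretic bounds describe problems that no algorithm can solve efficiently, such as evaluation from value realizability and coverage alone \cite{foster,jia} or general policy selection \cite{ops}. They cannot separate scores from tournaments. We borrow two devices from this literature. Hiding a small latent model behind randomly assigned state names follows Foster et al.\ \cite{foster}. Inserting a delay during which the behavior policy erases the latent state follows Jia et al.\ \cite{jia}. The latent models and the cycle argument are new.

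\section{Occupancy ratios, value functions and validation}

\subsection{Discounted MDPs and validation data}

Consider a finite MDP with discount factor $\gamma\in(0,1)$, horizon $H=(1-\gamma)^{-1}$ and initial state distribution $\mu_0$. Each state--action pair $X=(S,A)$ determines a joint law for the reward $R\in[-1,1]$ and the next state. The target policy $\pi$ and behavior policy $b$ are known. Write $J(\pi)=\E_\pi\sum_{t\ge0}\gamma^tR_t$ for the policy value, $Q_\pi$ for the action-value function, and $(\pi g)(s)=\sum_a\pi(a\mid s)g(s,a)$.

The validation sample $\mathcal D$ consists of $n$ independent segments
\[
(S_0,A_0,R_0,\ldots,S_{T-1},A_{T-1},R_{T-1},S_T),\qquad S_0\sim\mu_0,
\]
generated by $b$. Taking $T=1$ gives independent transitions. Let $\nu$ be the law of $X_0$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the $L^1(\nu)$ and $L^2(\nu)$ norms. The occupancy ratio is
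\[
w_\pi(x)=\frac{(1-\gamma)\sum_{t\ge0}\gamma^t\,\Prob_\pi(X_t=x)}{\nu(x)}.
\]

A \emph{candidate} is a pair $\psi=(w,Q)$ of state--action functions. An \emph{instance} consists of an MDP, the two policies and a fixed list of $M$ candidates. We fix $p\in(0,1/2]$ and require every instance to satisfy the following conditions.

\begin{enumerate}[label=\textbf{A\arabic*},ref=A\arabic*,leftmargin=2.5em,itemsep=0.2em]
\item\label{A1}\textit{Stationary data.} The distribution $\mu_0$ is invariant under $b$.
\item\label{A2}\textit{Overlap and coverage.} We have $\pi\le b/p$, and $\Prob_\pi(S_t=s)\le2\mu_0(s)$ for all $s$ and $t$.
\item\label{A3}\textit{Bounded, realizable list.} The list contains $\psi_\pi=(w_\pi,Q_\pi)$, and its members satisfy $0\le w\le2/p$ and $|Q|\le H$.
\end{enumerate}
These conditions are deliberately favorable. They exclude weak overlap, heavy-tailed ratios and misspecification, so none of these explains the lower bounds.

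\subsection{Validation scores}

A \emph{validation score} is any real-valued measurable function $\mathsf S(\psi,\mathcal D,U)$, where $U$ is a random seed shared by all candidates. The selected candidate $\widehat\psi=(\widehat w,\widehat Q)$ minimizes the score over the list, with ties broken uniformly at random.

The score may depend on $n,T,\gamma,\pi,b$ and the state space. It may evaluate $\psi$ at every state, and it need not be additive, smooth or efficiently computable. Its only restriction is that it does not see the other candidates. Examples include held-out averages, calibration errors with sharpness penalties, and kernel or minimax losses with prespecified critics. So is any score that first fits a regression or a transition model to $\mathcal D$. Scores for $w$ alone or $Q$ alone are special cases.

\subsection{Calibration and reported values}

Following \cite{cal}, a ratio $w$ is \emph{perfectly Bellman calibrated} if
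\begin{equation}\label{eq:balance}
\E\bigl[w(X_0)\{g(X_0)-\gamma(\pi g)(S_1)\}-(1-\gamma)(\pi g)(S_0)\bigr]=0
\end{equation}
whenever $g$ is a function of $w$. The true ratio satisfies \eqref{eq:balance} for every $g$. The direct, weighted and doubly robust values reported by a candidate are
\begin{gather*}
\E(\pi Q)(S_0),\qquad H\,\E\{w(X_0)R_0\},\\
\E(\pi Q)(S_0)+H\,\E\bigl[w(X_0)\{R_0+\gamma(\pi Q)(S_1)-Q(X_0)\}\bigr].
\end{gather*}
For $\psi_\pi$, all three equal $J(\pi)$. We call a candidate an \emph{impostor} if its ratio is perfectly Bellman calibrated and all three values equal $-J(\pi)$.

\section{Impossibility of validation by a score}

\subsection{Main result}

\begin{theorem}[Every score selects impostors]\label{thm:main}
Let $p=1/2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item Let $\gamma\ge0.9$ and $L=\lfloor H/10\rfloor$. Suppose that $T\le L$ or $nT\le2^L/10$. For every validation score, there is an instance whose list consists of $\psi_\pi$ and an impostor $\psi'=(w',Q')$, such that
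\[
J(b)=0,\qquad |J(\pi)|\ge\tfrac16,\qquad \|w'-w_\pi\|_1\ge\tfrac1{10},\qquad \Prob(\widehat\psi=\psi')\ge\tfrac15 .
\]
\item For every $\eta>0$ there is $c_\eta>0$ with the following property. Let $H\ge1/c_\eta$, and suppose that $T\le c_\eta H$ or $nT\le c_\eta2^{c_\eta H}$. For every validation score, there is an instance of the same form such that
\[
J(b)=0,\qquad |J(\pi)|\ge c_\eta,\qquad \|w'-w_\pi\|_1\ge c_\eta,\qquad \Prob(\widehat\psi=\psi')\ge\tfrac12-\eta .
\]
\end{enumerate}
In both parts there are two actions, and $|Q_\pi|,|Q'|\le2$.
\end{theorem}

For short segments, the theorem places no limit on $n$. For long segments, it requires a number of transitions exponential in $H$. Since $J(b)=0$, selecting the impostor reverses the answer to whether $\pi$ improves on $b$. The constant $1/2$ in part (ii) is optimal, because a constant score attains it.

The number of states is polynomial in $n$, $T$ and $H$. Some growth with $n$ is unavoidable, since a general score could otherwise estimate the whole transition matrix. If the score uses states only through the candidate's values at sampled states, part (i) holds with just $8L$ states.

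The theorem also applies to estimation. Minimizing an empirical criterion over a two-element model is selection by a score. Thus no criterion chosen independently of the model makes empirical risk minimization on transitions uniformly consistent under realizability and coverage. The same obstruction holds for control.

\begin{corollary}[Policy selection]\label{cor:control}
Let $\gamma,n,T$ be as in Theorem~\ref{thm:main}\textup{(i)}. For every score on action-value functions, there are an MDP with a fixed start state, a starting distribution for the validation segments, and a list $\{Q^\star,Q'\}$ containing the optimal action-value function, with the following properties. Every policy has occupancy ratio at most $36$. The greedy policy of $Q'$ loses at least $1/7$ in value. The score selects $Q'$ with probability at least $1/5$.
\end{corollary}

\subsection{Rotation and cyclic comparisons}

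In part (i), the state carries a hidden angle $z$ that drifts around a circle. The target policy adds mass near $45^\circ$, and the drift carries it toward a reward near $-45^\circ$. At each point of a fixed clock cycle, both $w_\pi$ and $Q_\pi$ are affine in $\cos z$. The impostor uses $\sin z$, as if the drift ran the other way. One coordinate of a rotating point does not reveal the direction of rotation. The impostor therefore looks like the true candidate of an MDP with the opposite rewards. Two coordinates do reveal the direction, which is why a pairwise test succeeds.

Equality in distribution does not finish the proof. Both scores use the same sample, and one of two identically distributed variables can exceed the other almost always. We construct a measure-preserving map of order four that fixes the observed data and turns the impostor into the truth. A score that ranked the truth first at every point of an orbit would satisfy $\mathsf S_1<\mathsf S_2<\mathsf S_3<\mathsf S_4<\mathsf S_1$. For part (ii), we replace the circle by a random walk on a torus with a weak circulation. The two scores are then nearly independent, given the information they share, for every sample size.

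Some irreversibility is needed for such a result. If $\pi=b$ and the state--action kernel $P$ is reversible, the loss $Q(X_0)\{Q(X_0)-\gamma(\pi Q)(S_1)-2R_0\}$ has excess risk $\langle\Delta,(I-\gamma P)\Delta\rangle_\nu$, where $\Delta=Q-Q_\pi$; compare \cite{ollivier}.

\section{Finite-sample limits of validation}

\subsection{A lower bound at every discount factor}

We next quantify the obstruction at all accuracy levels and all $\gamma>0$.

\begin{theorem}[Lower bound for all scores]\label{thm:lower}
Let $\gamma\in(0,1)$, and let $L\ge1$ be an integer. Suppose that $T\le L$ or $nT\le p^{-L}/4$. For every validation score, there is an instance with two candidates on which
\[
\Prob\left(\|\widehat w-w_\pi\|_1\ge\frac{p\,\gamma^{L+1}}{420L}\right)\ge\frac{\gamma^L}{40}.
\]
There is also an instance with two candidates on which this holds for $\|\widehat Q-Q_\pi\|_1$.
\end{theorem}

Taking $L=T$ shows that no score is uniformly consistent for fixed $T$, however small the positive discount factor.

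\subsection{A nearly optimal loss}

Let $\Lambda_{s:t}=\prod_{i=s}^t\pi(A_i\mid S_i)/b(A_i\mid S_i)$, with empty products equal to one, and let $P_n$ average over segments. Per-decision importance sampling \cite{precup}, truncated after $L\le T$ steps, gives the loss
\begin{equation}\label{eq:loss}
\mathsf S_L(g)=P_n\Bigl\{g(X_0)^2-2\sum_{t<L}\gamma^tZ_t(g)\Bigr\},\qquad
Z_t(g)=\begin{cases}(1-\gamma)\Lambda_{0:t}\,g(X_t)&\text{for ratios},\\ \Lambda_{1:t}R_t\,g(X_0)&\text{for $Q$-functions}.\end{cases}
\end{equation}

\begin{theorem}[Importance-sampled Monte Carlo loss]\label{thm:upper}
Let $\widehat g$ minimize \eqref{eq:loss} over the listed ratios, or over the listed $Q$-functions, and let $g^\star$ be the corresponding true function. There is $C=C(\gamma,p)$ such that, for $\delta\in(0,1)$ and
\[
n\ge L^2\max\{\gamma^{-2L},(p\gamma)^{-L}\}\log(M/\delta),
\]
we have $\|\widehat g-g^\star\|_2\le C\gamma^L$ with probability at least $1-\delta$.
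\end{theorem}

To compare the theorems, fix $\gamma\ge p$ and $M\ge2$. Put $h=\log p/\log\gamma$, so that $p^{-L}=(\gamma^L)^{-h}$. Let $N^\star(\varepsilon)$ be the least number $nT$ of transitions for which some score has $L^1$ error at most $\varepsilon$, with probability at least $1-\varepsilon$, on every instance. Apply Theorem~\ref{thm:lower} with the largest $L$ whose error threshold exceeds $\varepsilon$, and Theorem~\ref{thm:upper} with the smallest $L$ such that $C\gamma^L\le\varepsilon$. As $\varepsilon\to0$,
\[
\{\varepsilon\log(1/\varepsilon)\}^{-h}\ \lesssim\ N^\star(\varepsilon)\ \lesssim\ \varepsilon^{-h-1}\log^4(1/\varepsilon),
\]
both for ratios and for $Q$-functions. For $\gamma=0.99$ and $p=1/2$, the exponent $h$ is about $69$. In the worst case, using the Bellman equation inside a score can thus save at most one power of $\varepsilon$ out of about seventy.

\subsection{Comparison with pairwise validation}

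For contrast, we record a simple tournament. It is a variant of adjoint pairwise Bellman validation \cite{pbv} with the Scheff\'e critics of density estimation \cite{dl}, and we claim no novelty for it. Let $\widehat m(w,g)$ be the sample analogue of the left side of \eqref{eq:balance}.

\begin{proposition}[Pairwise validation]\label{prop:pair}
Let $\widetilde w$ minimize $\max_{w'}|\widehat m(w,\operatorname{sign}(w-w'))|$, where $w$ and $w'$ range over the listed ratios. With probability at least $1-\delta$,
\[
\|\widetilde w-w_\pi\|_1\le\frac{15H}{p}\sqrt{\frac{\log(2M^2/\delta)}{n}}.
\]
\end{proposition}

On the instances of Theorem~\ref{thm:main}(i), this rule identifies $\psi_\pi$ from $O(H^2\log(2/\delta))$ transitions. A score needs $2^{\Omega(H)}$ transitions arranged in long trajectories, and no number of isolated transitions suffices.

\section{Conclusion}

Occupancy ratios remove the curse of horizon from policy evaluation, but the curse returns when each candidate is validated on its own. Calibration, and agreement among direct, weighted and doubly robust values, can expose a wrong candidate. They cannot rank the candidates that pass. General guarantees for model selection must rely on comparisons or on further assumptions.

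Three questions remain open. First, the bounds on $N^\star(\varepsilon)$ differ by a factor $1/\varepsilon$, and we have not determined the rate at a fixed confidence level. Second, our constructions let the reward be correlated with the next state. The ratio bound in Theorem~\ref{thm:lower} does not use rewards, but we have not extended the other lower bounds to a known deterministic reward function. Third, our candidates are stationary, and time-indexed candidates in finite-horizon problems may behave differently.

\appendix

\section{Auxiliary results for the lower bounds}

All lower bounds use one family of MDPs. We compute its ratio and $Q$-function, reduce general scores to scores that see only the candidate's values, and split the data into independent blocks.

\subsection{The latent MDP}

Let $Z$ be a finite set with its uniform law. Densities, means $\E_Z$ and inner products on $Z$ refer to this law. Fix a doubly stochastic matrix $K$ on $Z$ and a mean-zero function $f:Z\to[-1,1]$. Fix also an integer $L\ge1$ and parameters $\sigma,q\in(0,1)$, $\alpha\in[0,1]$, $v\in[-1,1]$. Define
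\[
\beta=\gamma^L,\qquad\tilde\beta=(1-\sigma)\beta,\qquad D=I-\tilde\beta\{(1-q)I+qK\},
\]
\[
u=\frac\alpha\sigma D^\top f,\qquad r=\frac{v\,Df}{(1-\sigma)(1-q)}.
\]
Both $u$ and $r$ have mean zero. We require $|u|\le1$ and $|r|\le1$.

A state is a pair $(c,z)$, with clock $c\in\{0,\ldots,L-1\}$ and position $z\in Z$, and $\mu_0$ is uniform. Every step advances the clock modulo $L$. The actions are $\fol$ and $\scr$. The target policy always plays $\fol$, and the behavior policy plays it with probability $p$ in every state. Rewards are zero unless stated otherwise.

If $c<L-1$, then $\fol$ keeps $z$ and $\scr$ redraws it uniformly. If $c=L-1$, then $\scr$ redraws $z$ from the density $1-p\sigma u/(1-p)$, and $\fol$ has one of three outcomes:
\begin{itemize}[itemsep=0.1em]
\item with probability $\sigma$, it \emph{redraws} $z$ from the density $1+u$;
\item with probability $(1-\sigma)q$, it \emph{turns}, moving $z$ according to $K$;
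\item otherwise it \emph{pays} a reward $R\in\{-1,1\}$ with mean $r(z)$ and keeps $z$.
\end{itemize}

\begin{lemma}[Ratio and values]\label{lem:model}
Conditions~\ref{A1} and~\ref{A2} hold, and $J(b)=0$. Let
\[
\chi=\frac{\beta\sigma\langle u,f\rangle}{1-\beta},\qquad \bar\gamma=\frac1L\sum_{j<L}\gamma^j .
\]
Then $J(\pi)=v\chi\bar\gamma$ and
\begin{equation}\label{eq:truth}
w_\pi(c,z,\fol)=\frac{1+\alpha\gamma^{c+1}f(z)}p,\qquad
Q_\pi(c,z,\fol)=v\gamma^{L-1-c}\{f(z)+\chi\}.
\end{equation}
Moreover, $w_\pi(c,z,\scr)=0$ and $Q_\pi(c,z,\scr)=v\xi_c$, where $\xi_c$ depends on neither $z$ nor $v$, and $|\xi_c|\le1+|\chi|$.
\end{lemma}

\begin{proof}
Start from a uniform position at clock $L-1$. Under $b$, the next position has density $p(1+\sigma u)+(1-p)-p\sigma u=1$. The other clocks also preserve uniformity, so \ref{A1} holds. Since $r$ has mean zero, $J(b)=0$. Under $\pi$ the clock stays uniform, and each step preserves the bound $2$ on the density of the position given the clock. This gives \ref{A2}.

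The state ratio $W=p\,w_\pi(\cdot,\fol)$ is the unique solution of $W=1-\gamma+\gamma W^+$, where $W^+$ is the density one step after $W$ under $\pi$. The proposed formula clearly satisfies this equation at clocks $c\ge1$. The step at clock $L-1$ sends the density $1+\alpha\beta f$ to
\[
1+\sigma u+\alpha(f-D^\top f)=1+\alpha f,
\]
which verifies the equation at clock $0$.

Similarly, the proposed value function clearly satisfies the Bellman equation at clocks $c<L-1$. At clock $L-1$, its Bellman update is
\[
vDf+v(f-Df)+v\beta\{\sigma\langle u,f\rangle+\chi\}=v(f+\chi).
\]
Averaging gives $J(\pi)$. The state reached by $\scr$ is independent of $z$, which gives the last claim.
\end{proof}

Given $f':Z\to[-1,1]$ and $v'\in\{v,-v\}$, define the wrong candidate $\psi'=(w',Q')$ by substituting $(f',v')$ for $(f,v)$ in these formulas, keeping $\chi$ and $\xi_c$ fixed. Both ratios lie in $[0,2/p]$, and both $Q$-functions are bounded by $|v|(1+|\chi|)$. Also,
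\begin{equation}\label{eq:errors}
\|w'-w_\pi\|_1=\alpha\gamma\bar\gamma\,\E_Z|f'-f|,\qquad
\|Q'-Q_\pi\|_1=p|v|\bar\gamma\,\E_Z|f'-f|\quad\text{if }v'=v.
\end{equation}
We will use the bounds $\bar\gamma\ge1/L$ and $\gamma\bar\gamma\ge\beta$.

\subsection{Reduction to anonymous scores}

Let $O$ record the clocks, actions and rewards in the sample. Let $z_1,\ldots,z_m$ be its positions, where $m=n(T+1)$. For $N\ge m$, append independent uniform positions to form $\mathbf z=(z_1,\ldots,z_N)$. An \emph{anonymous score} is a function $F$ that assigns $F(O,v,f(\mathbf z))$ to the truth and $F(O,v',f'(\mathbf z))$ to $\psi'$, with $f$ and $f'$ applied coordinatewise. We allow the sign of $v$ to be drawn at random before the data.

\begin{lemma}[Hiding the position]\label{lem:hide}
Suppose that, for every $N$, every anonymous score selects $\psi'$ with probability at least $\mathfrak p$. Let $0<\eta<\mathfrak p$. For every validation score, there are a value of $v$ and an MDP, obtained by splitting each position into copies, on which the score selects $\psi'$ with probability at least $\mathfrak p-\eta$. The conclusions of Lemma~\ref{lem:model} and \eqref{eq:errors} hold for this MDP.
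\end{lemma}

\begin{proof}
For a surjection $\ell:\{1,\ldots,N\}\to Z$, use states $(c,j)$ with position $\ell(j)$. Initially and after each step, draw the position as before, and draw the name $j$ uniformly among names with that position. This preserves Conditions~\ref{A1} and~\ref{A2}. The ratio and $Q$-function are given by \eqref{eq:truth} with $z=\ell(j)$.

Draw $\ell$ uniformly from all maps, and count a non-surjective draw as a correct selection. Compare this experiment with an ideal one, in which $(j_1,\ldots,j_N)$ is a uniform permutation of the names independent of $(O,v,\mathbf z)$. There, $\ell(j_i)=z_i$ and the $i$th sampled state has name $j_i$. Conditional on the permutation and the seed, any validation score is anonymous. It therefore selects $\psi'$ with probability at least $\mathfrak p$ in the ideal experiment.

Write $N_z=|\ell^{-1}(z)|$. At an ideal outcome with surjective $\ell$, the ratio of the real to the ideal probability of $(v,\ell,\mathcal D)$ is
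\[
\frac{N(N-1)\cdots(N-m+1)}{N^m}\prod_{i\le m}\frac N{|Z|N_{z_i}}
\ \ge\ 1-\frac{m^2}N-\sum_{i\le m}\Bigl(\frac{|Z|N_{z_i}}N-1\Bigr)_+ .
\]
Given $z_1,\ldots,z_m$, each $N_z$ is stochastically at most $m+\operatorname{Bin}(N,1/|Z|)$. The total variation distance between the experiments is thus at most
\[
\frac{(1+|Z|)m^2}N+m\sqrt{\frac{|Z|}N}+|Z|\Bigl(1-\frac1{|Z|}\Bigr)^{N-m}.
\]
This is below $\eta$ for some $N$ polynomial in $m$, $|Z|$ and $1/\eta$. Averaging over $(v,\ell)$ yields the required MDP.
\end{proof}

\subsection{Block decomposition}

Let $\mathcal E$ be the event that no step at clock $L-1$ is immediately followed, within its segment, by $L$ consecutive $\fol$ actions. It depends only on clocks and actions, and
\begin{equation}\label{eq:good}
\Prob(\mathcal E^c)\le nTp^L,\qquad \Prob(\mathcal E^c)=0\quad\text{if }T\le L.
\end{equation}
Cut the segments at every step that redraws the position, under either action, and call the pieces \emph{blocks}. Each appended position forms its own block. The law of the clocks, actions and step outcomes (redraw, turn or pay) does not involve $v$. Given these variables, the blocks are independent, and on $\mathcal E$ each has one of four forms.
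\begin{itemize}[itemsep=0.1em]
\item \emph{Plain:} a constant, uniform position.
\item \emph{Tilted:} a constant position with density $1+tu$, where $t\in\{1,-p\sigma/(1-p)\}$.
\item \emph{Turning:} a uniform position that makes one move according to $K$.
\item \emph{Paying:} a constant, uniform position $z$, with one reward of mean $r(z)$.
\end{itemize}
Indeed, a block affected by two steps at clock $L-1$ would contain a run excluded by $\mathcal E$.

To verify that $\psi'$ is an impostor, we use the following property of a single transition, for which $\mathcal E$ always holds:
\begin{equation}\label{eq:samelaw}
(O,f'(z_1),f'(z_2))\text{ under }v\quad\text{has the law of}\quad(O,f(z_1),f(z_2))\text{ under }-v.
\end{equation}
Suppose that \eqref{eq:samelaw} holds and $v'=-v$. Then the calibration moments and reported values of $\psi'$ equal those of the true candidate in the MDP with parameter $-v$. These are $0$ and $-J(\pi)$, respectively, so $\psi'$ is an impostor.

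\section{Proofs of the lower bounds}

\subsection{The circle and the cycle argument}

We measure angles in degrees. Let $k$ be a multiple of $4$, put $\theta=180^\circ/k$, and let $Z$ consist of the multiples of $\theta$ modulo $360^\circ$. Let $K$ send $z$ to $z-45^\circ$, and take $f(z)=\cos z$ and $\sigma=1/15$. Set
\[
q=\frac{1-\tilde\beta}{\tilde\beta}\cdot\frac{\sin\theta}{2\sin22.5^\circ\,\sin(67.5^\circ-\theta)},\qquad
\lambda=\frac{(1-\tilde\beta)\sin67.5^\circ}{\sin(67.5^\circ-\theta)}.
\]
Since $1-e^{-i45^\circ}=2\sin(22.5^\circ)e^{i67.5^\circ}$, the law of sines gives
$1-\tilde\beta(1-q+qe^{-i45^\circ})=\lambda e^{i\theta}$. Hence
\begin{equation}\label{eq:circle}
Df(z)=\lambda\cos(z+\theta),\qquad D^\top f(z)=\lambda\cos(z-\theta).
\end{equation}
Because $\theta\le45^\circ$, we also have
\begin{equation}\label{eq:q}
q\le(2+\sqrt2)\,\frac{1-\tilde\beta}{\tilde\beta}\,\sin\theta.
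\end{equation}
In each application we check that $q\le1/2$. It then follows that $\sigma\le\lambda\le2$ and $|r|\le15\lambda|v|/7$.

Take $f'(z)=\cos(z-\zeta)$, with one of the following parameter choices.
\begin{center}
\begin{tabular}{cccccc}
\hline
Case & $k$ & $\zeta$ & $\alpha$ & $v$ & $v'$\\
\hline
I & $4$ & $2\theta$ & $\sigma/\lambda$ & uniform on $\{-1,1\}$ & $-v$\\
II & any & $2\theta$ & $\sigma/\lambda$ & $0$ & $v$\\
III & any & $-2\theta$ & $0$ & $1/5$ & $v$\\
\hline
\end{tabular}
\end{center}
In Cases I and II, $u(z)=\cos(z-\theta)$. In Case III, $u=0$.

\begin{lemma}[Cycle of comparisons]\label{lem:cycle}
In each case, every anonymous score selects $\psi'$ with probability at least $\Prob(\mathcal E)/k$. In Case I, \eqref{eq:samelaw} holds.
\end{lemma}

\begin{proof}
Let $\omega$ collect $v$, $O$, the step outcomes and $\mathbf z$. Define a map $\tau$ on $\mathcal E$ that fixes $O$ and the step outcomes, replaces $v$ by $v'$, and acts on positions by
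\[
z\mapsto z-\zeta\quad\text{in plain and turning blocks},\qquad
z\mapsto\zeta-z\quad\text{in tilted and paying blocks}.
\]
The map preserves the blocks and their forms. Since $k$ is even and $k\zeta=\pm360^\circ$, the map $\tau^k$ is the identity.

We check that $\tau$ preserves probabilities. Shifts preserve the uniform law and commute with $K$, which handles plain and turning blocks. A tilted block contributes the factor $1+tu(z)$. This factor is unchanged, because either $u=0$, or $\zeta=2\theta$ and $\cos(\zeta-z-\theta)=\cos(z-\theta)$. A paying block contributes $1+Rr(z)$, where $r(z)$ is a fixed multiple of $v\cos(z+\theta)$. We therefore need
\[
v'\cos(\zeta-z+\theta)=v\cos(z+\theta).
\]
This is trivial in Case II and follows from $\zeta=-2\theta$ in Case III. In Case I it follows from $\cos(135^\circ-z)=-\cos(z+45^\circ)$.

Both the shift and the reflection send $z$ to a point whose cosine is $f'(z)$. This proves \eqref{eq:samelaw} in Case I. It also shows that, if $\Phi(\omega)$ is the score of the truth, then $\Phi(\tau\omega)$ is the score of $\psi'$. The probability of selecting $\psi'$ given $\omega$ is thus
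\[
e(\omega)=\mathbf 1\{\Phi(\tau\omega)<\Phi(\omega)\}+\tfrac12\mathbf 1\{\Phi(\tau\omega)=\Phi(\omega)\}.
\]
Around the cycle $\omega,\tau\omega,\ldots,\tau^k\omega=\omega$, either $\Phi$ strictly decreases somewhere or all $k$ comparisons are ties. In both cases $\sum_{j<k}e(\tau^j\omega)\ge1$. Integrating over $\mathcal E$ gives $k\,\E(e\mathbf 1_{\mathcal E})\ge\Prob(\mathcal E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Use Case I. Since $H/20\le L\le H/10$, we have $0.9\le\beta\le e^{-1/20}$ and $\tilde\beta\ge0.84$. Then $q\le0.46$ by \eqref{eq:q}, and $\lambda=(1+\sqrt2)(1-\tilde\beta)\le0.39$, so $|r|\le1$. Furthermore,
\[
\chi=\frac{\beta\cos45^\circ}{30(1-\beta)}\in[0.21,0.47].
\]
Thus $|J(\pi)|\ge\beta\chi\ge1/6$, and both $Q$-functions are bounded by $2$.

In all three cases, $f'-f$ is a sinusoid of amplitude $2\sin\theta$. Its mean absolute value is at least its mean square divided by its amplitude, so
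\begin{equation}\label{eq:sep}
\E_Z|f'-f|\ge\sin\theta .
\end{equation}
By \eqref{eq:errors}, $\|w'-w_\pi\|_1\ge(\sigma/\lambda)\beta\sin45^\circ\ge1/10$. Finally, \eqref{eq:good} gives $\Prob(\mathcal E)/4\ge0.225$. Lemmas~\ref{lem:cycle} and~\ref{lem:hide} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=4\lceil6/\beta\rceil$, so that $24/\beta\le k\le28/\beta$. Since $2/k\le\sin\theta\le3.15/k$, we have $\sin\theta\ge\beta/14$, and \eqref{eq:q} gives $q\le1/2$. In Cases II and III, $|r|\le6/7$ and both $Q$-functions are bounded by $1/5$. Equations \eqref{eq:errors} and \eqref{eq:sep} give
\[
\|w'-w_\pi\|_1\ge\frac{\gamma\beta}{420L}\quad\text{in Case II},\qquad
\|Q'-Q_\pi\|_1\ge\frac{p\beta}{70L}\quad\text{in Case III}.
\]
By \eqref{eq:good}, $\Prob(\mathcal E)/k\ge3\beta/112>\beta/40$. Apply Lemmas~\ref{lem:cycle} and~\ref{lem:hide}.
\end{proof}

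\begin{proof}[Proof of Corollary~\ref{cor:control}]
Modify the MDP of Theorem~\ref{thm:main}(i) by giving $\scr$ the reward $-4$. Add a start state $s_\circ$ with two zero-reward actions $\pm$, which lead to clock $0$ with position density $1\pm u$. The values under $\pi$ are unchanged and smaller than $2$ in absolute value, so $\fol$ is optimal away from $s_\circ$. Hence
\[
Q^\star(s_\circ,\pm)=v\beta(\chi\pm\langle u,f\rangle).
\]
Define $Q'$ by replacing $(v,f(z))$ with $(-v,f'(z))$ in $Q^\star$, keeping all constants. Its greedy policy takes the wrong action at $s_\circ$ and loses $2\beta\langle u,f\rangle=\beta\cos45^\circ\ge0.63$.

Start each validation segment from $(\delta_{s_\circ}+\mu_0)/2$, and choose actions uniformly. Any policy started at $s_\circ$ gives each clock discounted mass at most $1/(L\beta)$. There are eight positions and two actions, so its occupancy ratio is at most $32/\beta\le36$. Treat a step from $s_\circ$ as a redraw at clock $L-1$. It begins a tilted block with $t=\pm1$, so \eqref{eq:good} and the proofs of Lemmas~\ref{lem:hide} and~\ref{lem:cycle} apply unchanged. Dividing all rewards by $4$ gives the statement.
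\end{proof}

\subsection{The torus and the coin-toss bound}

The maximal correlation of a pair $(Y,Y')$ is the supremum of the correlation between a function of $Y$ and a function of $Y'$. We use the following theorem of Witsenhausen \cite{wit}: if the pairs $(Y_i,Y_i')$ are independent, then the maximal correlation between $(Y_i)_i$ and $(Y_i')_i$ is the largest of their individual maximal correlations.

\begin{lemma}[Decoupling a comparison]\label{lem:decouple}
Let $Y,Y'$ be atomless real variables with maximal correlation at most $\varrho\in(0,1]$. Let $\Prob_\otimes$ be the product of their marginal laws. Then
$\Prob(Y'<Y)\ge\Prob_\otimes(Y'<Y)-2\varrho^{2/3}$.
\end{lemma}

\begin{proof}
Let $B=\lceil\varrho^{-2/3}\rceil$. Choose $-\infty=t_0<\cdots<t_B=\infty$ so that $Y$ falls in each $I_j=[t_j,t_{j+1})$ with probability $1/B$. The events $\{Y\in I_j\}$ and $\{Y'<t_j\}$ have covariance at least $-\varrho/(2\sqrt B)$. Therefore
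\[
\Prob(Y'<Y)\ge\frac1B\sum_{j<B}\Prob(Y'<t_j)-\frac{\varrho\sqrt B}2,\qquad
\Prob_\otimes(Y'<Y)\le\frac1B\sum_{j<B}\Prob(Y'<t_{j+1}).
\]
The two averages differ by $1/B$, and $1/B+\varrho\sqrt B/2\le2\varrho^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Let $k$ be a large integer, $\theta=180^\circ/k$ and $d=\sin\theta$. All implied constants below are absolute. Positions are pairs $z=(x,y)$ of multiples of $2\theta$ modulo $360^\circ$. Assume $d^2H\ge2$, and take
\[
f=\cos x,\quad f'=\cos y,\quad L=\lfloor d^2H\rfloor,\quad\sigma=d^2,\quad q=\tfrac12,\quad\alpha=d.
\]
Let $v$ be uniform on $\{-1,1\}$, and put $v'=-v$. Then $d^2/3\le1-\beta\le d^2$. Define
\[
\lambda=1-\tilde\beta+\tilde\beta d^2/2\in[d^2,3d^2],\qquad\kappa=\frac{4\lambda}{\tilde\beta d}=O(d).
\]

\emph{The kernel.} Let $K$ move $(x,y)$ to
\[
\begin{aligned}
(x\pm2\theta,y)&\quad\text{with probability }\tfrac14\{1\mp\kappa\sin(x\pm\theta)\cos y\},\\
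(x,y\pm2\theta)&\quad\text{with probability }\tfrac14\{1\pm\kappa\sin(y\pm\theta)\cos x\}.
\end{aligned}
\]
The first line sums to $(1-\kappa d\cos x\cos y)/2$ and the second to $(1+\kappa d\cos x\cos y)/2$. Transposing $K$ changes the sign of $\kappa$. Thus $K$ is doubly stochastic for small $d$.

Put $G(x)=\sin^2(x+\theta)+\sin^2(x-\theta)$, which lies in $[0,2]$ and has mean one. The identity $\cos(x\pm2\theta)-\cos x=\mp2d\sin(x\pm\theta)$ gives
\[
Kf=(1-d^2)\cos x+\tfrac12\kappa d\,G(x)\cos y .
\]
Consequently,
\begin{equation}\label{eq:torus}
Df=\lambda\{\cos x-G(x)\cos y\},\qquad D^\top f=\lambda\{\cos x+G(x)\cos y\}.
\end{equation}
It follows that $|u|=O(d)$, $|r|=O(d^2)$ and $\chi=\beta d\lambda/\{2(1-\beta)\}\in[\beta d/2,5d]$. Also $\E_Z|f'-f|\ge\frac12\E_Z(f'-f)^2=\frac12$. For small $d$, the MDP is therefore well defined, both $Q$-functions are bounded by $2$, and
\[
|J(\pi)|\ge d/4,\qquad\|w'-w_\pi\|_1\ge d/4.
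\]

\emph{Conditional laws.} Let $\mathcal C$ record the clocks, actions, step outcomes and rewards, together with the displacement of every turn. On $\mathcal E$, given the first three, the paid rewards and the displacements are independent and uniform, whatever the value of $v$. Given $(\mathcal C,v)$, the blocks remain independent, and each is determined by its starting position $(x,y)$. That position has density $1+O(d)$. By \eqref{eq:torus} and the definition of $K$, its marginal densities are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Block & Density of $x$ & Density of $y$\\
\hline
Plain or turning & $1$ & $1$\\
Tilted & $1+t(\lambda/d)\cos x$ & $1+t(\lambda/d)\cos y$\\
Paying & $1+2Rv\lambda\cos x/(1-\sigma)$ & $1-2Rv\lambda\cos y/(1-\sigma)$\\
\hline
\end{tabular}
\end{center}
In each block, the joint density is $1+O(d)$ times the product of its marginals. By Cauchy--Schwarz, the maximal correlation of $x$ and $y$ is $O(d)$. By Witsenhausen's theorem, the vectors of all $x$-coordinates and all $y$-coordinates also have conditional maximal correlation $O(d)$, uniformly in $n$, $T$ and $N$.

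\emph{Decoupling.} On $\mathcal E$, define a second experiment by replacing each starting law with the product of its marginals. By the table, this experiment is invariant under changing $v$ to $-v$ while exchanging the two coordinates of every position and displacement. This operation fixes $O$ and exchanges $(v,f(\mathbf z))$ with $(v',f'(\mathbf z))$. An anonymous score therefore selects $\psi'$ with probability exactly $1/2$ in the second experiment. Decoupling does not change the law of either candidate's inputs, so the same symmetry proves \eqref{eq:samelaw}.

Given $(\mathcal C,v)$, the truth's score depends only on the $x$-coordinates, and the score of $\psi'$ only on the $y$-coordinates. An anonymous score takes finitely many values. Adding sufficiently small independent uniform noise to both scores reproduces the tie-breaking rule and does not increase their maximal correlation. Lemma~\ref{lem:decouple}, applied conditionally, shows that $\psi'$ is selected with probability at least
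\[
\Prob(\mathcal E)\bigl\{\tfrac12-O(d^{2/3})\bigr\}.
\]
Choose $k$ so that the error term is at most $\eta/3$, and set $c_\eta=\min\{d^2/2,\eta/3\}$. Then $H\ge1/c_\eta$ implies $d^2H\ge2$ and $L\ge c_\eta H$, so \eqref{eq:good} gives $\Prob(\mathcal E^c)\le\eta/3$. We may assume $\eta<1/2$, and Lemma~\ref{lem:hide} with tolerance $\eta/3$ completes the proof.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants $C$ depend only on $(\gamma,p)$ and may change between lines. Fix a listed function $g$ and put $\Delta=g-g^\star$. Then $\mathsf S_L(g)-\mathsf S_L(g^\star)=P_nY$, where
\[
Y=\Delta(X_0)\{g(X_0)+g^\star(X_0)\}-2\sum_{t<L}\gamma^tZ_t(\Delta).
\]
Extend the segments to infinite length for the analysis. Change of measure and Condition~\ref{A2} give, in both cases of \eqref{eq:loss},
\[
\sum_{t\ge0}\gamma^t\E Z_t(\Delta)=\E_\nu(g^\star\Delta),\qquad
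|\E Z_t(\Delta)|\le C\|\Delta\|_2,\qquad
\E Z_t(\Delta)^2\le Cp^{-t}\|\Delta\|_2^2 .
\]
For the last bound, one copy of the importance weight is at most $p^{-t-1}$, and the other changes the measure. Condition~\ref{A3} also gives $|Z_t(\Delta)|\le Cp^{-t}$.

Let $\Gamma=\max\{1,(\gamma/p)^L\}$. For $t<L$, both $\gamma^tp^{-t}$ and $\gamma^{2t}p^{-t}$ are at most $\Gamma$. Hence
\[
\E Y\ge\|\Delta\|_2^2-C\gamma^L\|\Delta\|_2,\qquad
\E Y^2\le CL^2\Gamma\|\Delta\|_2^2,\qquad |Y|\le CL\Gamma.
\]
The sample-size assumption states that $L^2\Gamma\log(M/\delta)/n\le\gamma^{2L}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
\[
P_nY\ge\|\Delta\|_2^2-C\gamma^L\|\Delta\|_2-C\gamma^{2L}
\]
for every listed $g$. The left side is nonpositive at $\widehat g$, so $\|\widehat g-g^\star\|_2\le C\gamma^L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
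Let $m(w,g)$ be the left side of \eqref{eq:balance}. For $|g|\le1$, its integrand is bounded by $5/p$. By Hoeffding's inequality, with probability at least $1-\delta$, all $M^2$ empirical moments lie within
\[
\epsilon_n=(5/p)\sqrt{2\log(2M^2/\delta)/n}
\]
of their means. Since $m(w_\pi,\cdot)=0$, the criterion is at most $\epsilon_n$ at $w_\pi$, and hence at $\widetilde w$. With $\Delta=\widetilde w-w_\pi$ and $g=\operatorname{sign}\Delta$, we obtain
\[
2\epsilon_n\ge m(\widetilde w,g)=\E\bigl[\Delta(X_0)\{g(X_0)-\gamma(\pi g)(S_1)\}\bigr]\ge(1-\gamma)\|\Delta\|_1 .\qedhere
\]
\end{proof}

\end{document}
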